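# The Mean Number of Iterations of the Swap Algorithm for Two Polytopes in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—The "swap" algorithm approximates a nearest pair of points in two convex sets by relaxed alternating projections, and stops when a step is shorter than $\varepsilon$. We consider two fixed $n$-dimensional polytopes of $\mathbb R^n$ and a fixed interior starting point. We average the number of iterations over all rigid positions whose distance lies in a given interval $[a,b]$, $a>0$. We prove that this mean is asymptotic to a constant times $\log(1/\varepsilon)$ as $\varepsilon\to0$, and we compute the constant. It depends on the polytopes only through their intrinsic volumes, and it increases with the relaxation parameter. It is strictly larger than the value predicted by the rates of convergence at almost every position. The excess comes from nearly parallel faces.

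**Keywords**—Polytopes, Alternating projections, Average-case complexity, Intrinsic volumes, Kinematic measure.

## 1. INTRODUCTION

A distance routine in a path planner is called many times for the same two bodies in different positions. Its mean cost over positions is therefore a natural measure of its efficiency.

Llanas, Fernández de Sevilla and Feliu [1] measured such means, over four positions per pair of polyhedra, for their "swap" algorithm (SA). This is the method of alternating projections [2] with a relaxation parameter $t$. They observed that the number of iterations did not grow with the number of faces, that it was least for $t=0$, and that it became large for close bodies with almost parallel faces. We ask what the mean is when all positions are taken into account.

The related results can be classified as follows.

- *A fixed position.*
  - For subspaces, the sharp rate is determined by an angle [3].
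  - For polyhedra, a linear rate follows from the angles between pairs of faces [4].
  - Conditions for finite termination are given in [5,6].
- *Generic or random data.*
  - Almost every translation makes two closed semialgebraic sets transversal, which gives local linear convergence near common points [7].
  - Almost every linear perturbation of a convex function has at most one minimizer, which is nondegenerate [8].
  - Logarithmic bounds in expectation hold for gradient descent under random quadratic perturbations [9].
- *Integral geometry.* The probabilities of the different types of contact between two bodies were computed by Firey [10] and McMullen [11]; see also [12, Chapter 4].

One might expect to obtain the mean by combining the rates of [3] with the contact measures of [10,11]. We show that this gives only part of the answer, and we compute the rest. For example, let $P,Q\subset\mathbb R^3$ be solid convex polyhedra with surface areas $S_P,S_Q$ and integrals of mean curvature $M_P,M_Q$. For $t=0$ and a fixed interior starting point, the number of iterations, integrated over the positions at distance between $a>0$ and $b$, is asymptotic to

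$$\left[\,0.213\ldots\,M_PM_Q\,(b-a)+\frac{S_PM_Q+M_PS_Q}{2\pi}\,\log\frac ba\,\right]\log\frac1\varepsilon .$$

The rates of convergence account only for the first term. We know of no earlier exact formula for this mean.

In Section 2, we give auxiliary bounds valid for arbitrary compact convex sets.

In Section 3, we prove the formula for polytopes in every dimension $n\ge2$ and for every $t\in[0,1)$ (Theorem 1).

In Section 4, we make it explicit in two and three dimensions.

## 2. COUNTING THE ITERATIONS

In this section, $P$ and $Q$ are disjoint, nonempty, compact convex subsets of the ball of radius $D$ centered at the origin. We denote their distance by $d$ and a nearest pair by $(x^*,y^*)$. Given $t\in[0,1)$ and $x_0\in P$, SA computes

$$y_i=\pi_Q(x_i),\qquad x_i'=\pi_P(y_i),\qquad x_{i+1}=t\,x_i+(1-t)\,x_i'. \tag{1}$$

The map $x_i\mapsto x_{i+1}$ is nonexpansive. Its fixed points are the points of $P$ nearest to $Q$, and $x_i$ converges to one of them [1,2]. In particular, $|x_i-x^*|$ and

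$$r_i=|x_i-x_i'|=|x_{i+1}-x_i|/(1-t)$$

are nonincreasing. We define

$$N(\varepsilon)=\#\{i:|x_{i+1}-x_i|\ge\varepsilon\},\qquad N'(\eta)=\#\{i:r_i\ge\eta\}.$$

With tolerance $\varepsilon$, SA performs $N(\varepsilon)+1$ iterations. Clearly $N(\varepsilon)\le N'(\varepsilon)$. We also put

$$e(x,y)=\tfrac12|x-y|^2-\tfrac12d^2,\qquad E_i=e(x_i,y_i),\qquad E_i'=e(x_i',y_i).$$

**LEMMA 1.**

(a) *For $v=x_i-x_i'$, the pair $(x_i',y_i)$ solves*

$$\min_{x\in P,\;y\in Q}\ \tfrac12|x-y|^2-v\cdot y. \tag{2}$$

*Consequently, $E_i'\le r_i|y_i-y^*|$.*

(b) $E_i-E_{i+1}\ge(1-t)(E_i-E_i')\ge(1-t)r_i^2/2$.

PROOF. The optimality conditions of (2) say that $y-x$ is an outer normal of $P$ at $x$, and that $v-(y-x)$ is an outer normal of $Q$ at $y$. At $(x_i',y_i)$ these vectors are $y_i-x_i'$ and $x_i-y_i$, so the conditions hold. Comparison with $(x^*,y^*)$ completes (a).

By convexity, $E_{i+1}\le e(x_{i+1},y_i)\le tE_i+(1-t)E_i'$. Since $x_i'=\pi_P(y_i)$, we have $|x_i-y_i|^2\ge|x_i'-y_i|^2+r_i^2$. This gives (b). ∎

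**LEMMA 2.** *Let $0<\eta\le D$, and let $\eta_l=2^l\eta$ for the integers $1\le l\le\log_2(4D/\eta)$. Suppose that $\Lambda_l\ge0$ and that $E_i'\le\Lambda_l$ whenever $r_i\le\eta_l$. Then*

$$(1-t)N'(\eta)\le 1+4\log\frac{2D}\eta+16\sum_l\frac{\Lambda_l}{\eta_l^2}.$$

*In particular,*

$$(1-t)N'(\eta)\le 1+4\log\frac{2D}\eta+\frac{16\,|x_0-x^*|}{\eta}. \tag{3}$$

PROOF. Every index counted by $N'(\eta)$ satisfies $\eta^2/2\le E_i\le2D^2$. If $E_i>2E_i'$, then $E_{i+1}\le e^{-(1-t)/2}E_i$. There are therefore at most $1+4(1-t)^{-1}\log(2D/\eta)$ such indices.

Any other counted index has $\eta_l/2\le r_i<\eta_l$ for some $l$. Then $E_i\le2\Lambda_l$ and $E_i-E_{i+1}\ge(1-t)\eta_l^2/8$. For a given $l$, this happens at most $16\Lambda_l/((1-t)\eta_l^2)$ times.

For (3), note that $|y_i-y^*|\le|x_0-x^*|$ and take $\Lambda_l=\eta_l|x_0-x^*|$. ∎

The next lemma will allow us to discard a set of exceptional rotations. It uses the classical principle that regularity of an optimal value controls the minimizers (compare [8]).

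Let $dR$ be the Haar probability measure on $SO(n)$. Let $U_{pq}(\alpha)$ be the rotation through the angle $\alpha$ in the coordinate plane $(p,q)$, and let $\partial_{pq}$ denote differentiation along $U_{pq}(\alpha)R$. We give $SO(n)$ the bi-invariant metric in which the $\partial_{pq}$, $p<q$, are orthonormal. For a Lipschitz function $w\ge0$, we put

$$\|w\|=\int w\,dR+\sum_{p<q}\int|\partial_{pq}w|\,dR.$$

**LEMMA 3.** *Let $N(R,\varepsilon)$ be the count for the sets $P$ and $RQ$. For $a>0$ and $0<\varepsilon\le D$,*

$$\int_{d(P,RQ)\ge a}N(R,\varepsilon)\,w(R)\,dR\le K\,\|w\|\log\frac{4D}\varepsilon,$$

*where $K$ depends only on $n$, $t$ and $D/a$. (Here $P$ and $Q$ themselves need not be disjoint.)*

PROOF. Put $\Phi(R)=\frac12d(P,RQ)^2$ and, for $0<\alpha\le\pi/2$,

$$\Gamma_{pq}=2\Phi(R)-\Phi(U_{pq}(\alpha)R)-\Phi(U_{pq}(-\alpha)R)+\alpha^2D^2,\qquad \Gamma=\sum_{p<q}\Gamma_{pq}.$$

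For $(x,y)\in P\times RQ$, let $\mu=x\wedge y$, so that $\mu_{pq}=x_py_q-x_qy_p$. We have

$$\tfrac12|x-U_{pq}(\pm\alpha)y|^2=\tfrac12|x-y|^2\pm\mu_{pq}\sin\alpha+(1-\cos\alpha)(x_py_p+x_qy_q).$$

The last term is at most $\alpha^2D^2/2$. We use $(x,y)$ to bound one of the two rotated values of $\Phi$, and a nearest pair $(x^*,y^*)$ of $P\times RQ$ to bound the other. Writing $e=e(x,y)$ and $\mu^*=x^*\wedge y^*$, we get $|\mu_{pq}-\mu^*_{pq}|\sin\alpha\le e+\Gamma_{pq}$. Thus $\Gamma_{pq}\ge0$ for every $R$, and

$$|\mu-\mu^*|\sin\alpha\le ne+\Gamma. \tag{4}$$

Put $u=y-x$ and $u^*=y^*-x^*$. Then

$$\mu-\mu^*=(y-y^*)\wedge u^*+y\wedge(u-u^*),$$

$$e=\tfrac12|u-u^*|^2+u^*\cdot(y-y^*)+u^*\cdot(x^*-x).$$

The three terms of the last sum are nonnegative, and $e\le2D^2$. If $|u^*|\ge a$, it follows that

$$a|y-y^*|\le|(y-y^*)\wedge u^*|+u^*\cdot(y-y^*)\le|\mu-\mu^*|+3D\sqrt e. \tag{5}$$

Suppose that $r_i\le\eta\le a/(4n)$, and choose $\alpha$ with $\sin\alpha=4n\eta/a$. Lemma 1(a), (4) and (5) give

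$$E_i'\le\frac{E_i'}4+\frac\Gamma{4n}+\frac{3D\eta}a\sqrt{E_i'},\qquad\text{whence}\qquad E_i'\le\frac\Gamma{2n}+\frac{18D^2\eta^2}{a^2}. \tag{6}$$

By invariance of $dR$, with $U=U_{pq}(\alpha)$,

$$\int\Gamma_{pq}\,w\,dR=\alpha^2D^2\int w\,dR+\int\big(\Phi(UR)-\Phi(R)\big)\big(w(UR)-w(R)\big)\,dR.$$

Since $|\Phi(UR)-\Phi(R)|\le\alpha D^2$, this is at most $\alpha^2D^2\|w\|$.

We now apply Lemma 2 with $\eta_l=2^l\varepsilon$. If $\eta_l\le a/(4n)$, we take $\Lambda_l$ from (6); otherwise we take $\Lambda_l=2D^2$. In both cases $\int\Lambda_lw\,dR\le K\eta_l^2\|w\|$, and we sum over $l$. ∎

## 3. TWO POLYTOPES IN RANDOM POSITION

From now on, $P$ and $Q$ are $n$-dimensional convex polytopes of $\mathbb R^n$, $n\ge2$. We fix $t\in[0,1)$, an interior point $x_0$ of $P$, and $0<a<b$.

A *position* is a pair $g=(R,z)\in SO(n)\times\mathbb R^n$. We write

$$gQ=RQ+z,\qquad dg=dR\,dz,\qquad d(g)=d(P,gQ),\qquad X=\{g:a\le d(g)\le b\}.$$

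The counts for $P$ and $gQ$ are $N(g,\varepsilon)$ and $N'(g,\eta)$. Since $X$ is compact, a single $D$ serves for all $g\in X$. The letter $K$ denotes constants independent of $g$ and $\varepsilon$.

### 3.1. Faces and Degenerate Rotations

The letters $F$ and $G$ denote nonempty proper faces of $P$ and $Q$, of dimensions $j$ and $k$. We write $L_F$ for the direction space of $F$, $\operatorname{ri}F$ for its relative interior, and $|F|$ for its $j$-dimensional volume.

Let $C_F\subset L_F^\perp$ be the cone of vectors whose set of maximizers on $P$ is exactly $F$. The external angle $\gamma(F)$ is the fraction of the unit sphere of $L_F^\perp$ contained in $C_F$. The intrinsic volumes are [12]

$$V_j(P)=\sum_{\dim F=j}\gamma(F)\,|F|.$$

The set $\operatorname{ri}F+C_F$ is open, and on it $\pi_P$ is the projection onto the affine hull of $F$. The same notation applies to $G$.

We say that a unit vector $u$ *exposes* $(F,G)$ at $R$ if $u\in C_F$ and $-u\in RC_G$. Then $F-RG$ is the face of $P-RQ$ exposed by $u$. Now $d(g)$ is the distance from $z$ to $P-RQ$. For $g\in X$, we can therefore write uniquely

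$$z=\zeta+su,\qquad s=d(g),\qquad u\text{ exposes }(F,G),\qquad\zeta\in F-RG. \tag{7}$$

The points of $P$ nearest to $gQ$ form the set $I(g)=F\cap(gG-su)$.

We call $g$ *ordinary* if $\zeta\in\operatorname{ri}(F-RG)$. For each $R$, this holds for almost every $z$. In that case $\operatorname{ri}I(g)=\operatorname{ri}F\cap(\operatorname{ri}gG-su)$, and we have the following property.

**(A)** *For points near a compact subset of $\operatorname{ri}I(g)$ and positions near $g$, the projections in (1) are the projections onto the affine hulls of the two faces.*

For subspaces $L,L'$, let $[L,L']$ be the volume of the parallelepiped spanned by an orthonormal basis of $L$ together with one of $L'$. Let $\theta(L,L')$ be the smallest angle between their nonzero vectors, with $\theta=\pi/2$ if one of the subspaces is $\{0\}$.

Suppose that $(L_F+RL_G)^\perp$ has dimension $q\ge1$. Its unit sphere has measure $\omega_q$, where $\omega_1=2$, $\omega_2=2\pi$, and so on. Let $\nu_{FG}(R)$ be the measure of the set of its unit vectors which expose $(F,G)$.

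**(B)** *The mean of $\nu_{FG}(URV)$, over the rotations $U$ preserving $L_F$ and $V$ preserving $L_G$, is $\omega_q\gamma(F)\gamma(G)$.*

Indeed, $Uu$ exposes $(F,G)$ at $URV$ if and only if $Uu\in C_F$ and $-V^{-1}R^{-1}u\in C_G$. These two vectors are independent and uniformly distributed on the unit spheres of $L_F^\perp$ and $L_G^\perp$. This averaging is a standard device of integral geometry [12].

Finally, we define

$$\sigma(R)=\min_{j+k=n}\sin\theta(L_F,RL_G),\qquad\beta(R)=\min_{j+k<n}\sin\theta(L_F,RL_G),\qquad\Sigma=\{\sigma=0\}.$$

For $j+k=n$, let $h_{FG}(R)$ be the determinant formed by a fixed orthonormal basis of $L_F$ and the image under $R$ of a fixed orthonormal basis of $L_G$. Then $|h_{FG}|=[L_F,RL_G]$, and $\Sigma$ is the union of the sets $\Sigma_{FG}=\{h_{FG}=0\}$.

**LEMMA 4.** *There is a closed semialgebraic set $Z\subset\Sigma$, of codimension at least two in $SO(n)$, such that the following statements hold for $R\notin Z$.*

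(a) *$\beta(R)>0$, and $L_F+RL_G=\mathbb R^n$ whenever $j+k>n$.*

(b) *If $R\in\Sigma_{FG}$, then $L_F\cap RL_G$ is spanned by a unit vector $\tau$, and $(L_F+RL_G)^\perp$ is spanned by a unit vector $u$. Moreover,*

$$|\nabla h_{FG}(R)|=[L_F\cap\tau^\perp,\,RL_G\cap\tau^\perp]>0.$$

(c) *Near such an $R$, the set $\Sigma$ is a smooth hypersurface and coincides with $\Sigma_{FG}$. Its normal geodesic is $R_\alpha=U_\alpha R$, where $U_\alpha$ turns $\tau$ towards $u$ through the angle $\alpha$ and fixes $\{\tau,u\}^\perp$. We have $\sigma(R_\alpha)=|\sin\alpha|$ for small $\alpha$, locally uniformly in $R$.*

PROOF. The condition $L\cap RL'\ne\{0\}$ means that $R$ maps a unit vector of $L'$ to a unit vector of $L$. Counting parameters, it defines a closed semialgebraic set of codimension at least $n+1-\dim L-\dim L'$. We apply this to the direction spaces and to their orthogonal complements. Thus $\Sigma$ has codimension at least one, and (a) fails on a set of codimension at least two. The latter set lies in $\Sigma$, as one sees by passing to larger or smaller faces.

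Let $Z$ be its union with the strata of codimension at least two in a smooth semialgebraic stratification of $\Sigma$ [13]. Then $\Sigma\setminus Z$ is a smooth hypersurface.

In (b), an intersection of dimension two or more would meet the direction space of a facet of $F$ nontrivially, contrary to $\beta(R)>0$. Choose orthonormal bases $(\tau,B)$ of $L_F$ and $(\tau,B')$ of $RL_G$. For a skew matrix $A$, the derivative of $h_{FG}$ along $e^{\alpha A}R$ is, up to a fixed sign,

$$\det(\tau,B,A\tau,B')=(A\tau\cdot u)\det(\tau,B,u,B').$$

This gives the length and the direction of the gradient. Hence $\Sigma_{FG}$ is locally a hypersurface contained in $\Sigma$, and the two coincide near $R$.

All pairs with $R\in\Sigma_{FG}$ thus have the same normal geodesic. Along it, one principal angle of each such pair is $|\alpha|$, while the others remain constant and positive. This proves (c). ∎

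### 3.2. The Count at Almost Every Position

We put

$$\lambda_t(\theta)=\frac1{|\log(t+(1-t)\cos^2\theta)|},\qquad\text{with }\frac1{|\log0|}=0.$$

Let $L,L'$ be independent, uniformly distributed subspaces of $\mathbb R^n$ of dimensions $j,k$. For $j+k<n$, we define

$$A_{jk}(t)=\omega_{n-j-k}\,\mathbb E\Big([L,L']\,\lambda_t\big(\theta(L,L')\big)\Big).$$

**LEMMA 5.** *For almost every $g\in X$, with $F,G$ as in (7),*

$$\lambda(g):=\lim_{\varepsilon\to0}\frac{N(g,\varepsilon)}{\log(1/\varepsilon)}=\lambda_t\big(\theta(L_F,RL_G)\big).$$

*The constants $A_{jk}(t)$ are finite, and*

$$\int_X\lambda\,dg=\sum_{j+k<n}A_{jk}(t)\,V_j(P)V_k(Q)\int_a^bs^{\,n-1-j-k}\,ds. \tag{8}$$

PROOF. We may assume that $g$ is ordinary and $R\notin\Sigma$. Both direction spaces lie in $u^\perp$, so $j+k<n$. Since $\beta(R)>0$, the set $I(g)$ is a single point $x^*$. By (A), for large $i$,

$$x_{i+1}-x^*=T(x_i-x^*),\qquad T=t\,\mathrm{Id}+(1-t)\Pi\,\Pi',$$

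where $\Pi,\Pi'$ are the orthogonal projections onto $L_F,RL_G$.

Suppose first that $jk=0$, so that $T=t\,\mathrm{Id}$. If $t=0$, SA reaches $x^*$. If $t>0$, all the $x_i$ are interior to $P$, hence different from $x^*$, and the steps eventually decrease with ratio exactly $t$. The limit is as stated in both cases.

Now let $jk>0$, and write $\theta=\theta(L_F,RL_G)$. The spectral radius of $T$ is $\rho=t+(1-t)\cos^2\theta$. Let $\tau\in L_F$ and $\tau'\in RL_G$ be unit vectors forming the angle $\theta$. Then $T^{\mathsf T}\tau'=\rho\tau'$. The limit is therefore $1/|\log\rho|$, provided that

$$(x_i-x^*)\cdot\tau'\ne0\qquad\text{for all }i. \tag{9}$$

We show that (9) holds almost everywhere. Fix $F,G$ and $i$. Let $\Omega$ be the open set of rotations for which $0<\theta<\pi/2$ and $\theta$ is a simple principal angle. Its complement lies in a proper algebraic subset of $SO(n)$, so $\Omega$ has full measure. On $\Omega\times\mathbb R^n$, define $x^*$ as the point of the affine hull of $F$ nearest to that of $gG$.

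At every position, $x_i$ equals one of finitely many polynomial functions $p(g)$, according to the faces met in the preceding steps. Each function

$$\psi(g)=\big((p(g)-x^*)\cdot\tau'\big)^2$$

is analytic on $\Omega\times\mathbb R^n$. Starting in any component of $\Omega$, turn $\tau'$ towards $\tau$ in their plane. The other principal angles do not change, so we stay in that component while $\theta\to0$. The two affine hulls project onto two lines of this plane, and $x^*$ projects onto their intersection. Fix $z$ so that the limiting parallel lines are distinct. Then $|x^*\cdot\tau'|\to\infty$, while $p(g)$ remains bounded. Thus $\psi$ does not vanish identically on any component, and its zero set has measure zero.

It remains to integrate. By (7), for $R\notin\Sigma$, the vectors $z$ belonging to a given pair $(F,G)$ have volume

$$[L_F,RL_G]\,|F|\,|G|\,\nu_{FG}(R)\int_a^bs^{\,n-1-j-k}\,ds. \tag{10}$$

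Both $[L_F,RL_G]$ and $\theta$ are invariant under the substitutions in (B). Multiplying by $\lambda_t(\theta)$, integrating over $R$ and summing over the faces gives (8). The left side of (8) is finite by Fatou's lemma and Lemma 3, applied to $P-z$ and $Q$ with $w=1$. Hence so are the $A_{jk}(t)$. ∎

### 3.3. Nearly Parallel Faces

For $g\in X$ with $\sigma(R)>0$, we define

$$m(g)=N'\big(g,\ a\,\sigma(R)/2\big).$$

This is the length of an initial phase, and it does not depend on $\varepsilon$. By (3), for small $\varepsilon$,

$$m(g)\le K/\sigma(R),\qquad N(g,\varepsilon)\le K/\varepsilon. \tag{11}$$

After this phase, the speed of convergence no longer depends on $\sigma$.

**LEMMA 6.** *If $g\in X$, $\sigma(R)>0$ and $\varepsilon$ is small, then*

$$N(g,\varepsilon)\le m(g)+K\beta(R)^{-2}\log(1/\varepsilon).$$

PROOF. Let $|v|<a\sigma$, and let $(x,y)$ solve (2) on $P\times gQ$. The normals $y-x$ and $v-(y-x)$ are nonzero. Hence $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}gG$ for some proper faces, and

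$$y-x\perp L_F,\qquad y-x-v\perp RL_G. \tag{12}$$

Suppose that $j+k\ge n$. Then (12) also holds for subfaces whose dimensions add up to $n$. Two complementary subspaces have the same smallest angle as their orthogonal complements. This gives $|v|\ge\sigma|y-x|\ge a\sigma$, a contradiction. Thus $j+k<n$.

Consider two such solutions with the same pair $(F,G)$, and let $\Delta x,\Delta y,\Delta v$ be the differences. By (12),

$$\beta^2|\Delta y|^2\le|\Delta y-\Delta x|^2=\Delta v\cdot\Delta y,\qquad\text{so}\qquad|\Delta y|\le\beta^{-2}|\Delta v|. \tag{13}$$

Since $x=\pi_P(y)$, the solutions for a fixed $v$ form a finite convex set. The solution is therefore unique, and by compactness it is continuous in $v$.

The segment $[0,v]$ splits into finitely many intervals with constant $(F,G)$, because the optimality conditions for a fixed pair are convex. Adding (13) over these intervals gives $|y-y^*|\le\beta^{-2}|v|$.

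By Lemma 1(a), $E_i'\le\beta^{-2}r_i^2$ for all $i\ge m(g)$. We conclude by applying Lemma 2 to the sequence starting at $x_{m(g)}$, with $\Lambda_l=\beta^{-2}\eta_l^2$. ∎

Near $\Sigma$, the iterates slide along a segment. The time this takes depends on the starting point, but the sum of the times for the two opposite tilts does not, to leading order.

**LEMMA 7.** *Let $g=(R,z)$ be ordinary, with $R\in\Sigma\setminus Z$ and $a<s=d(g)<b$. Then $I(g)$ is a point or a segment; let $\ell(g)$ be its length. The limits*

$$m_\pm=\lim_{\alpha\to0\pm}|\alpha|\,m(R_\alpha,z)$$

*exist, and*

$$m_++m_-=\frac{\ell(g)}{(1-t)\,s}.$$

PROOF. Let $x_\infty\in I(g)$ be the limit of SA at $g$. Let $x_i$ denote the iterates at $g_\alpha=(R_\alpha,z)$, and let $x_\alpha^*\in I(g_\alpha)$. All cluster points of $x_\alpha^*$, as $\alpha\to0$, lie in $I(g)$. Given a small $\delta>0$, continuity provides a fixed index $i_0$ such that $|x_{i_0}-x_\infty|<\delta$ for all small $\alpha$. Applying (3) from any index $i$ onwards, we also have

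$$m(g_\alpha)\le i+K\log(1/|\alpha|)+K|x_i-x_\alpha^*|/|\alpha|. \tag{14}$$

Take $F,G,u$ from (7). By Lemma 4(a), $j+k\le n$. If $j+k<n$, then $I(g)$ is a point. In this case (14) with $i=i_0$ gives $m_\pm=0$, since $\delta$ is arbitrary.

If $j+k=n$, then $R\in\Sigma_{FG}$ and $I(g)$ is a segment of positive length and direction $\tau$. Let $I_\delta$ be this segment shortened by $\delta$ at each end. The rotation $U_\alpha$ fixes $\{\tau,u\}^\perp$. By (A), for small $\alpha$, a point $x\in I_\delta$ is therefore projected onto $g_\alpha Q$ at $x+(s+O(\alpha))U_\alpha u$. One step of SA is

$$x\longmapsto x-(1-t)\big(s+O(\alpha)\big)\sin\alpha\ \tau\qquad(x\in I_\delta). \tag{15}$$

Let $\alpha>0$ and put $c=(1-t)s\alpha$. Let $p$ be the endpoint of $I(g)$ in the direction $-\tau$. The step (15) does not increase the distance to $x_\alpha^*$. Hence $(x_\alpha^*-x)\cdot\tau<0$ for all $x\in I_\delta$. As $\delta$ is arbitrary, $x_\alpha^*\to p$.

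Start a second sequence $\tilde x_i$ of SA at the point of $I_\delta$ nearest to $x_\infty$. By nonexpansiveness,

$$|x_{i_0+i}-\tilde x_i|\le2\delta\qquad\text{for all }i\ge0. \tag{16}$$

By (15), this sequence moves towards $p$ with steps $c(1+O(\alpha))$ until it leaves $I_\delta$, say at the index $M$. For small $\alpha$,

$$\big|\,cM-|x_\infty-p|\,\big|\le3\delta,\qquad|x_{i_0+M}-x_\alpha^*|\le4\delta.$$

Thus (14) gives $\limsup c\,m(g_\alpha)\le|x_\infty-p|+K\delta$.

For the lower bound, put $i=\max(m(g_\alpha)-i_0,0)$ and suppose that $i<M$. From the index $i_0+i$ onwards, the original steps are shorter than $c/2$, by the definition of $m$. Between the indices $i$ and $M$, the auxiliary steps have a fixed direction and length at least $3c/4$. Then (16) implies $(M-i)c/4\le4\delta$. Whether or not $i<M$, we obtain $c\,m(g_\alpha)\ge cM-16\delta$.

Letting $\delta\to0$, we find $m_+=|x_\infty-p|/((1-t)s)$. For $\alpha<0$, the same argument applies with the other endpoint. The distances from $x_\infty$ to the two endpoints add up to $\ell(g)$. ∎

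For $j+k=n$, we define

$$B_{jk}=jk\;\mathbb E\,[L,L'].$$

Let $d\Sigma$ be the hypersurface measure on $\Sigma$, divided by the Riemannian volume of $SO(n)$.

**LEMMA 8.** *We have*

$$\int_\Sigma\int_{a\le d(R,z)\le b}\frac{\ell(R,z)}{d(R,z)}\,dz\,d\Sigma=\log\frac ba\,\sum_{j+k=n}B_{jk}\,V_j(P)V_k(Q).$$

PROOF. Only pairs with $j+k=n$ contribute. Fix $R\in\Sigma_{FG}\setminus Z$ and a vector $u$ exposing $(F,G)$. By Lemma 4(b), the map

$$F\times G\ni(x,y)\longmapsto(x\cdot\tau,\ x-Ry)$$

has Jacobian $|\nabla h_{FG}(R)|$. Hence, in the notation of (7), the integral of $\ell$ over $\zeta\in F-RG$ is $|\nabla h_{FG}|\,|F|\,|G|$. The integral of $1/s$ over $[a,b]$ is $\log(b/a)$.

The measure $|\nabla h_{FG}|\,d\Sigma$ on $\Sigma_{FG}$ is invariant under the substitutions in (B). The pair therefore contributes

$$\log\frac ba\cdot2\gamma(F)\gamma(G)\,|F|\,|G|\int_{\Sigma_{FG}}|\nabla h_{FG}|\,d\Sigma.$$

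The function $h=h_{FG}$ is a linear functional of $R\xi$, where $\xi\in\bigwedge^k\mathbb R^n$ is fixed. On a coordinate $k$-vector, the square of the generator of $U_{pq}$ acts as $-1$ if exactly one of the indices $p,q$ occurs, and as $0$ otherwise. The Laplacian of $h$ is thus

$$\sum_{p<q}\partial_{pq}^2h=-k(n-k)\,h=-jk\,h.$$

We apply the divergence theorem to the semialgebraic sets $\{h>0\}$ and $\{h<0\}$, whose boundaries are smooth outside $Z$. This yields

$$2\int_{\Sigma_{FG}}|\nabla h|\,d\Sigma=jk\int|h|\,dR=B_{jk}.$$

Summing over the faces completes the proof. ∎

### 3.4. The Mean

**THEOREM 1.** *Let $P,Q$ be $n$-dimensional convex polytopes of $\mathbb R^n$, $n\ge2$. Let $t\in[0,1)$ and $0<a<b$, and let $x_0$ be an interior point of $P$ independent of the position. Then*

$$\lim_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\int_XN(g,\varepsilon)\,dg=\int_a^bC_t(s)\,ds,$$

*where*

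$$C_t(s)=\sum_{j+k<n}A_{jk}(t)\,V_j(P)V_k(Q)\,s^{\,n-1-j-k}+\frac1{(1-t)\,s}\sum_{\substack{j+k=n\\ j,k\ge1}}B_{jk}\,V_j(P)V_k(Q).$$

*The integral of the pointwise limit of $N/\log(1/\varepsilon)$ accounts only for the first sum. The second sum is strictly positive.*

PROOF. Let $w_\delta(R)$ be $2-\operatorname{dist}(R,Z)/\delta$, truncated to the interval $[0,1]$, with $w_\delta=0$ if $Z$ is empty. A compact semialgebraic set of dimension $q$ can be covered by $O(\delta^{-q})$ balls of radius $\delta$ [14]. The support of $w_\delta$ therefore has measure $O(\delta^2)$, and $\|w_\delta\|=O(\delta)$. Applying Lemma 3 to $P-z$ and $Q$, and integrating over the bounded range of $z$, we get

$$\int_XN\,w_\delta\,dg\le K\delta\log(1/\varepsilon), \tag{17}$$

with $K$ independent of $\delta$.

Now fix $\delta$, put $\chi=1-w_\delta$, and write

$$N=(N-m)_++\min(N,m).$$

On the support of $\chi$, the function $\beta$ has a positive lower bound. By Lemmas 5 and 6 and dominated convergence,

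$$\frac1{\log(1/\varepsilon)}\int_X(N-m)_+\,\chi\,dg\longrightarrow\int_X\lambda\,\chi\,dg. \tag{18}$$

For the other term, we use the normal coordinates $(R,\alpha)\mapsto R_\alpha$, $|\alpha|<\alpha_0$, around the part of $\Sigma$ near the support of $\chi$. In these coordinates, Haar measure is $(1+O(\alpha))\,d\alpha\,d\Sigma$, and $\sigma=|\sin\alpha|$. On the rest of the support, $m$ is bounded by (11).

Put $\varepsilon'=2\varepsilon/((1-t)a)$. The region $\sigma<\varepsilon'$ has measure $O(\varepsilon)$ within the support of $\chi$, so it contributes $O(1)$, by (11). Where $\sigma\ge\varepsilon'$, we have $\min(N,m)=m$. Thus

$$\int_X\min(N,m)\,\chi\,dg=\int_{\arcsin\varepsilon'<|\alpha|<\alpha_0}\varphi(\alpha)\,\frac{d\alpha}{|\alpha|}+O(1),$$

where

$$\varphi(\alpha)=\int_\Sigma\chi(R_\alpha)\int_{a\le d(R_\alpha,z)\le b}|\alpha|\,m(R_\alpha,z)\,dz\,d\Sigma.$$

The integrand is bounded, by (11). For each $R$, almost every $z$ is ordinary and has $d(R,z)\ne a,b$. By Lemma 7 and dominated convergence, $\varphi$ has one-sided limits at $0$, and

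$$\frac1{\log(1/\varepsilon)}\int_X\min(N,m)\,\chi\,dg\longrightarrow\varphi(0+)+\varphi(0-)=\frac1{1-t}\int_\Sigma\chi\int_{a\le d\le b}\frac\ell d\,dz\,d\Sigma. \tag{19}$$

Finally, let $\delta\to0$. Then $\chi$ increases to $1$ outside $Z$. The theorem follows from (17)–(19), (8) and Lemma 8. ∎

The mean number of iterations is obtained by dividing by the measure of $X$. By (10), this measure is the right side of (8) with $\lambda_t$ replaced by $1$. It too depends on the polytopes only through their intrinsic volumes.

**COROLLARY 1.** *The function $t\mapsto(1-t)C_t(s)$ is nondecreasing on $[0,1)$. Hence $C_t(s)$ is strictly increasing in $t$, and $C_t(s)\ge C_0(s)/(1-t)$.*

PROOF. With $c=1-t$, we have $(1-t)\lambda_t(\theta)=c/|\log(1-c\sin^2\theta)|$. The denominator is convex in $c$ and vanishes at $0$, so the quotient is nonincreasing in $c$. The remaining term of $(1-t)C_t(s)$ is a positive constant. ∎

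## 4. THE FORMULA IN TWO AND THREE DIMENSIONS

### 4.1. Polygons

Let $n=2$ and $t=0$. The first sum in Theorem 1 vanishes. Also, $B_{11}=2/\pi$, and $V_1$ is half the perimeter. Hence

$$\int_XN(g,\varepsilon)\,dg\sim\frac{\operatorname{per}(P)\operatorname{per}(Q)}{2\pi}\,\log\frac ba\,\log\frac1\varepsilon.$$

By the proof of Lemma 5, SA reaches the exact solution in finitely many steps at almost every position. Nevertheless, its mean number of iterations tends to infinity as $\varepsilon\to0$.

### 4.2. Polyhedra

Let $n=3$. Then $V_2(P)=S_P/2$ and $V_1(P)=M_P/\pi$, where $M_P$ is half the sum, over the edges, of the length times the exterior dihedral angle. The angle between two random lines has density $\sin\theta$ on $[0,\pi/2]$, and $B_{12}=B_{21}=1$. We put

$$W(s)=S_P+S_Q+2(M_P+M_Q)s+4\pi s^2,\qquad J(t)=\int_0^{\pi/2}\lambda_t(\theta)\sin^2\theta\,d\theta.$$

Theorem 1 becomes

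$$C_t(s)=\frac{W(s)}{|\log t|}+\frac{2J(t)}{\pi^2}\,M_PM_Q+\frac{S_PM_Q+M_PS_Q}{2\pi(1-t)\,s}. \tag{20}$$

The three terms come, respectively, from:

- nearest pairs that include a vertex;
- nearest pairs interior to two edges;
- an edge almost parallel to a facet.

The measure of $X$ is $\int_a^bH(s)\,ds$, where $H(s)=W(s)+M_PM_Q/(2\pi)$, in agreement with the classical contact measures [10,11]. For $t=0$, the positions at which SA terminates exactly have density $W(s)$ in $s$.

Numerically, $J(0)=1.053\ldots$. For two unit cubes, $S=6$ and $M=3\pi$, so $C_0(s)=18J(0)+18/s$. Table 1 evaluates these formulas. Its third column, $\log(10)\,C_0/H$, is the asymptotic mean number of iterations per decimal digit of the tolerance.

Table 1. Two unit cubes, $t=0$.

| Distance $s$ | Probability of exact termination | Iterations per digit | Share of the last term of (20) |
|---|---|---|---|
| 0.01 | 0.47 | 158 | 99% |
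| 0.1 | 0.53 | 15.3 | 90% |
| 1 | 0.81 | 1.11 | 49% |
| 10 | 0.99 | 0.029 | 9% |

## 5. CONCLUDING REMARKS

### 5.1. Comparison with the Observations

Theorem 1 gives an asymptotic form to each of the three observations of [1] recalled in the Introduction. The number of faces does not occur in the leading term. The value $t=0$ minimizes this term over $[0,1)$. The cost of almost parallel faces is the last term of (20), which dominates when the bodies are close.

### 5.2. Scope of the Formula

The polytopes and the interval $[a,b]$ are fixed while $\varepsilon\to0$. We have not estimated the error term. The upper bound of Lemma 3, however, holds for all $\varepsilon\le D$ and is independent of the number of faces.

The starting point does not appear in the limit, but it must be fixed in advance: Lemma 7 uses the same point $x_\infty$ for both signs of the tilt.

Although intrinsic volumes are continuous, the formula does not extend to all convex bodies. For two balls, with $t=0$ and $x_0$ at the center of the first, $x_1$ is already exact. We leave open the corresponding formula for general convex bodies.

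## REFERENCES

1. B. Llanas, M. Fernández de Sevilla and V. Feliu, An iterative algorithm for finding a nearest pair of points in two convex subsets of $\mathbb R^n$, *Computers Math. Applic.* **40**, 971–983, (2000).
2. W. Cheney and A.A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.* **10**, 448–450, (1959).
3. S. Kayalar and H.L. Weinert, Error bounds for the method of alternating projections, *Math. Control Signals Systems* **1**, 43–59, (1988).
4. R. Nishihara, S. Jegelka and M.I. Jordan, On the convergence rate of decomposable submodular function minimization, arXiv:1406.6474, (2014).
5. R. Behling, Y. Bello-Cruz and L.-R. Santos, Infeasibility and error bound imply finite convergence of alternating projections, arXiv:2008.03354, (2020).
6. H.T. Bui, R. Loxton and A. Moeini, A note on the finite convergence of alternating projections, arXiv:2008.06314, (2020).
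7. D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.* **15**, 1637–1651, (2015).
8. D. Drusvyatskiy and A.S. Lewis, Generic nondegeneracy in convex optimization, arXiv:1005.1082, (2010).
9. D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282, (2026).
10. W.J. Firey, Kinematic measures for sets of support figures, *Mathematika* **21**, 270–281, (1974).
11. P. McMullen, A dice probability problem, *Mathematika* **21**, 193–198, (1974).
12. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, Second edition, Cambridge University Press, (2014).
13. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, (1998).
14. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer-Verlag, (2004).
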